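# Which numbers are competitive spectral radii of positive matrices?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two players take turns multiplying matrices from two finite sets, one trying to slow the growth of the product and the other to speed it up. The value of this game is the competitive spectral radius. For positive matrices, it is known to be approximable to accuracy $h$ in time polynomial in $1/h$. We prove a converse. Every positive real number that an alternating machine can approximate in space $O(\log(1/h))$ and time $O(h^{-c})$, for some $c<1$, is exactly the competitive spectral radius of two finite sets of positive rational matrices. On the other hand, every such radius can be approximated in this way for all $c>1$. In particular, $\pi$, $e$ and all positive algebraic numbers occur. For every $c<1$, we obtain a single game whose value no deterministic algorithm approximates in time $O(h^{-c})$. We also show that approximation is EXPTIME-complete, and exact comparison undecidable, for positive matrices of a fixed dimension.

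## I. Introduction

### A. Motivation

In a matrix multiplication game [1], Min chooses $A_t\in\mathcal A$, then Max chooses $B_t\in\mathcal B$, and Min pays
$$\limsup_{T\to\infty}\|A_1B_1\cdots A_TB_T\|^{1/T}.$$
For general integer matrices, the value cannot be approximated [1]. For nonnegative matrices whose rows can be selected independently, it is the spectral radius of a single product $AB$ [1], so it is algebraic when the sets are finite and rational.

Positive matrices without row independence lie between these two cases. Akian, Gaubert, Marchesini and Morris [3] proved that their competitive spectral radius is Lipschitz in the data. They approximated it to accuracy $h$ with $O(h^{-2d})$ arithmetic operations in dimension $d$. In their numerical example, optimal play eventually repeats one pair of moves.

This leaves open whether approximation is the best one can do. A product of positive matrices forgets its past exponentially fast. One could therefore hope for an exact description of the value, or at least for an algorithm polynomial in the number of digits. We show that both hopes fail, by determining almost exactly which numbers occur as values.

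### B. Contributions

Our main result is a realization theorem (Theorem V.1). Consider the numbers whose first $n$ binary digits can be obtained by an alternating machine in space $O(n)$ and time $O(2^{cn})$. If $c<1$, every such positive number is the value of a game with positive rational matrices. If $c>1$, every value is such a number. Only the critical exponent is left undecided.

Hence every positive number computable in polynomial time or in linear space is a value (Corollary V.2). The polynomial dependence on $1/h$ in [3] is unavoidable, even for one fixed game, and this needs no complexity assumption (Corollary V.3). Theorem V.4 treats the problem in which the matrices are part of the input.

The proof has two independent parts. In Section III, we construct positive matrices and a list of forbidden words. Products avoiding these words grow at the prescribed rate, and a forbidden word of length $2k+1$ changes the logarithm of the norm by $O(2^{-k})$. In Section IV, we construct a game in which Max collects a fine whenever he can prove that Min has played a forbidden word. Positivity limits the fine to an exponentially small amount, but it can be made to decay more slowly than Min's gain. Section V combines the two parts, and Section II contains the definitions.

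### C. Related works

The existence of the value was established by Akian, Gaubert and Marchesini [2]. Approximating the joint spectral radius is NP-hard [4], and comparing it with $1$ is undecidable for nonnegative matrices [5]. Tropical analogues appear in [6]. In [1], one player simulates a counter machine while the other punishes cheating. We use the same principle, together with the alternating machines of Chandra, Kozen and Stockmeyer [7]. The additional difficulty is that all stored information decays, and that the simulation must leave the value exactly unchanged.

The model for our main theorem is the characterization by Hochman and Meyerovitch [8] of the entropies of multidimensional shifts of finite type. From that work we take the idea of imposing frequencies in a hierarchical sequence by means of a machine. The small corrections of Section III come from rearranging a word while preserving its short factors, as in $k$-abelian equivalence [9]. Passing from an invariant polyhedral cone to positive matrices is standard in positive realization theory [10].

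For one player, optimal products can be aperiodic at special real parameters [11], even with positive matrices [12]. For Lipschitz payoffs on shifts, periodicity is typical [13], [14]. The games constructed here rely on exact cancellations, and we make no claim about their perturbations.

## II. The competitive spectral radius

### A. Positive games

A *positive game* is a pair $(\mathcal A,\mathcal B)$ of nonempty finite sets of $d\times d$ matrices with positive rational entries. The norm of a nonnegative matrix or vector is the sum of its entries. Let $s_T$ be the value of the game with $T$ turns and payoff $\log\|A_1B_1\cdots A_TB_T\|$. By [2, Theorem 4], the infinite game has the value
$$\varrho(\mathcal A,\mathcal B)=\exp\big(\lim_T s_T/T\big).$$
We call this number the competitive spectral radius. The quantity denoted by $\rho$ in [2], [3] is its logarithm.

### B. Computable numbers

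An alternating Turing machine has existential and universal states, controlled by two opponents. It accepts if the existential player can force acceptance [7]. Our space and time bounds apply to every branch.

**Definition II.1.** Let $c>0$. A real number $r$ is *$c$-computable* if there are integers $q_n$ with $|r-2^{-n}q_n|\le 2^{-n}$, and an alternating machine which, given $n$ and an integer $z$ of $O(n)$ bits, decides whether $z\le q_n$ in space $O(n)$ and time $O(2^{cn})$.

Another alternating machine can then query $q_n$. It guesses the answer and branches universally, either to continue or to verify the guess with the given machine and its dual. The cost of verification is paid at most once on each branch.

**Proposition II.2.** *The value of a positive game is $c$-computable for every $c>1$.*

*Proof.* Let $K$ bound the ratio of two entries in any matrix of the game. In a nonempty product, two entries of the same row have ratio at most $K$. Hence any two products satisfy
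$$\|U\|\|V\|/(Kd)\le\|UV\|\le\|U\|\|V\|.$$
Thus $s_T$ is subadditive and $s_T-\log(Kd)$ is superadditive, so $|s_T-T\log\varrho|\le\log(Kd)$.

An alternating machine plays $T=2^{n+O(1)}$ turns, keeping the product in floating point with $O(n)$ bits. It then rounds the $T$-th root of the norm to a multiple of $2^{-n}$. Let $2^{-n}q_n$ be the minimax value of this rounded payoff. With suitable constants it is within $2^{-n}$ of $\varrho$, and the machine decides $z\le q_n$ in time $2^nn^{O(1)}$. ∎

### C. Forbidden words

**Definition II.3.** A *system of rules* consists of a finite alphabet $\Sigma$ and sets $\mathcal F_k\subset\Sigma^{2k+1}$, $k\ge1$, of *forbidden words of depth $k$*. It is *$c$-checkable* if an alternating machine decides membership in $\mathcal F_k$ in space $O(k)$ and time $O(2^{ck})$. A word is *legal* if it has no forbidden factor.

For $\omega=\omega_1\cdots\omega_T$, let $D_t$ be the least depth of a forbidden factor ending at position $t$, with $D_t=\infty$ if there is none. The *defect* of $\omega$ is
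$$\Delta(\omega)=\sum_{t=1}^T2^{-D_t}.$$
Below, $C$ denotes a constant that may change from line to line and never depends on $T$ or $\omega$.

## III. Products with a prescribed growth rate

**Theorem III.1.** *Let $0<c<c'<1$, and let $r>0$ be $c$-computable. There are a $c'$-checkable system of rules admitting a legal infinite word, and positive rational $4\times4$ matrices $P_\sigma$, $\sigma\in\Sigma$, such that every word $\omega$ of length $T$ satisfies*
$$\big|\log\|P_{\omega_1}\cdots P_{\omega_T}\|-T\log r\big|\le C\,(1+\Delta(\omega)).$$

The proof occupies this section. We build two hierarchies of binary words, indexed by the even and the odd levels. Each level adjusts a range of digits of the growth rate. A single hierarchy would leave gaps between successive ranges, and the other one fills them.

### A. Products of two matrices

The matrices
$$H_0=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad H_1=\begin{pmatrix}1&1\\1&2\end{pmatrix}$$
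have determinant one and generate a free monoid. We identify a nonempty binary word $U$ with its product. Its spectral radius lies between $2^{|U|}$ and $3^{|U|}$. Let $w(U)$ be the logarithm of this radius, and $x_U$ the left Perron vector.

For a positive row vector $x$, put $S_U(x)=\log(\|xU\|/\|x\|)$. Then
$$S_{UV}(x)=S_U(x)+S_V(xU),\qquad w(U)=S_U(x_U),$$
and $S_U$ is $1$-Lipschitz for Hilbert's projective metric $\operatorname{Hil}$.

Two entries of $U$ in the same row or column have ratio at most $2$. Hence $\operatorname{tr}(UV)\asymp\operatorname{tr}U\operatorname{tr}V$, where $\asymp$ means equality up to absolute constant factors. Also,
$$\operatorname{Hil}(xU,yU)\le\log\Big(1+\frac1{U_{12}U_{21}}\Big)\le\frac{16}{(\operatorname{tr}U)^2}\le16\cdot4^{-|U|}.\tag{1}$$
If $U_1,\dots,U_N$ all end with a word $Z$, evaluating $S$ at the Perron vector of their product gives
$$\Big|w(U_1\cdots U_N)-\sum_jw(U_j)\Big|\le16N\,4^{-|Z|}.\tag{2}$$

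### B. Frames and blocks

Let $a_0$ be a power of two exceeding a large absolute constant, and let $a_1=a_0^2$. Put $n_i=a_{i-1}^3$ for $i\ge1$. For $i\ge2$, put
$$F_i=\frac{n_i}{a_{i-2}},\qquad L_i=4n_i,\qquad M_i=2^{5a_{i-2}},\qquad a_i=M_iF_iL_i.$$
All these numbers are powers of two. By induction,
$$a_{i-1}^2\le a_i\le2^{6a_{i-2}}\qquad(i\ge2).\tag{3}$$

At each level $i$ we define two distinct words $X_i,Y_i$ of length $a_i$, called *blocks*. For $i=0,1$, take $X_i=0^{a_i}$ and $Y_i=1^{a_i}$.

Fix $i\ge2$ and abbreviate $a=a_{i-2}$, $X=X_{i-2}$, $Y=Y_{i-2}$, $F=F_i$ and $M=M_i$. The *gaps* of level $i$ are the $F$ integers $m$ with $a^2/8\le m<a^2/8+F$. The *frames* of level $i$ are the following words of length $L_i$:
$$W_m=YX^mYX^{4F-2-m}\quad(m\text{ a gap}),\qquad W_*=YX^{2F}YX^{2F-2}.$$
Set
$$k(m)=\lfloor2\log_2\operatorname{tr}X^m\rfloor,\qquad e_m=\frac{w(W_m)-w(W_*)}{a_i}.$$
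We have
$$2ma\le k(m)\le4ma,\qquad 0<k(m+1)-k(m)\le4a.\tag{4}$$
Thus $k(m)\in[n_{i-1}/4,\,8n_i]$. It is at most $n_{i-1}/2$ for the first gap and at least $2n_i$ for the last.

**Lemma III.2.**

*(a) Replacing a factor $W_m$ by $W_*$ in any word $U$ changes $S_U(x)$ and $w(U)$ by at most $64\cdot2^{-k(m)}$.*

*(b) We have $2^{-k(m)-14a}\le|e_m|\le2^{-k(m)}$, and $|e_m|\le2^{4a}|e_{m+1}|$ for consecutive gaps.*

*Proof.* (a) Put $\varepsilon=16\cdot2^{-k(m)}$ and $V=YX^{2F-2}$. Then
$$W_m=YX^m\cdot V\cdot X^{2F-m},\qquad W_*=YX^m\cdot X^{2F-m}\cdot V.$$
By (1), after any word ending in $X^m$, the current vector is within $\varepsilon$ of $x_X$. The word $V$ ends in $X^m$. So the contribution of the part following $YX^m$ is $S_V(x_X)+(2F-m)w(X)$, up to $2\varepsilon$ for $W_m$ and up to $\varepsilon$ for $W_*$. The outgoing vectors are within $\varepsilon$ of each other, so the rest of the word adds at most $\varepsilon$. For $w$, apply this to the powers of $U$.

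(b) Diagonalize $X$ as $\operatorname{diag}(\alpha,\alpha^{-1})$ with $\alpha>1$. Let $\kappa$ be the product of the off-diagonal entries of $Y$ in this basis. Direct computation gives
$$\operatorname{tr}W_m-\operatorname{tr}W_*=\kappa\,(\operatorname{tr}X^{4F-2-2m}-\operatorname{tr}X^2),\qquad\det(XY-YX)=\kappa(\alpha-\alpha^{-1})^2.$$
If $\kappa=0$, then $X$ and $Y$ share an eigenvector. Since $\alpha$ is a quadratic irrational, they share its conjugate too, and so commute. This is impossible for distinct words of equal length in a free monoid. The determinant is therefore a nonzero integer, and $|\kappa|\ge\alpha^{-2}$.

We have $\operatorname{tr}W_*\asymp\alpha^{4F-2}(\operatorname{tr}Y)^2$ and $4F-2-2m\ge F$. The derivative of $w$ with respect to $\log\operatorname{tr}$ lies in $[1,2]$, and $|w(W_m)-w(W_*)|\le1$ by (a). Consequently,
$$|e_m|\asymp\frac{|\kappa|}{a_i(\operatorname{tr}Y)^2}\,\alpha^{-2m}.$$
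The lower bound and the ratio bound follow from (3), $\alpha\le3^a$ and $\operatorname{tr}Y\le2\cdot3^a$. The upper bound follows from (a). ∎

For each gap $m$, choose an integer *digit* $d_m$ with $|d_m|<M/2$. A block of level $i$ consists of $MF$ consecutive *slots*, each holding a frame. For $0\le p<M$ and $0\le j<F$, slot number $pF+j$ has gap $m=a^2/8+j$. It holds $W_m$ if its *bit* is $1$, and $W_*$ if its bit is $0$. Its *prescribed bit* is $1$ exactly when $p<M/2+d_m$.

Let $X_i$ be the word in which every slot has its prescribed bit. Its last slot has bit $0$. Let $Y_i$ be obtained by changing this last bit to $1$.

Let $\lambda_i$ be the average of $w(W)/L_i$ over the slots of $X_i$, and let $\nu_i$ be the same average when all digits of level $i$ are zero. Then
$$\nu_i=\frac1{2L_i}\Big(w(W_*)+\frac1F\sum_mw(W_m)\Big),\qquad\lambda_i=\nu_i+\sum_md_me_m.\tag{5}$$
Note that $\nu_i$ depends only on the blocks of level $i-2$.

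**Lemma III.3.** *For any choice of digits and any $i\ge2$, we have $|\nu_{i+2}-\lambda_i|\le2^{-n_i}$. Along the indices of parity $\pi\in\{0,1\}$, both $\lambda_i$ and $\nu_i$ converge to a number $\Lambda_\pi$. For a block or frame $U$ of level $i\equiv\pi\pmod2$,*
$$\big|w(U)-|U|\Lambda_\pi\big|\le\begin{cases}C\,2^{-n_i/4}&\text{if }U\text{ is a block},\\ C\,2^{-n_{i-1}/4}&\text{if }U\text{ is a frame}.\end{cases}$$

*Proof.* All frames and blocks of level $i$ end with $Z_i=X_{i-2}^{F_i}$, which has length $n_i$. By (2) and Lemma III.2(a), both blocks satisfy $w=a_i(\lambda_i+O(4^{-n_i}))$. By (2) again, every frame of level $i+2$ satisfies $w=L_{i+2}(\lambda_i+O(4^{-n_i}))$. The implied constants are absolute.

Averaging shows that $\nu_{i+2}$ and $\lambda_{i+2}$ both equal $\lambda_i+O(4^{-n_i})$. This gives the first assertion, the convergence, and $\Lambda_\pi=\lambda_i+O(4^{-n_i})$. The bound for blocks follows from (3). Finally, the values of $w$ on the frames of level $i$ differ from each other, and hence from $L_i\lambda_i$, by at most $128\cdot2^{-n_{i-1}/4}$. ∎

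### C. Choice of the digits

**Lemma III.4.** *There are a rational $\xi>0$ and a choice of digits such that $\Lambda_0+\Lambda_1=\log(r/\xi)$, with the following property. Given a gap $m$ of level $i$ and an integer $k\ge2ma_{i-2}$, one can decide whether $k(m)=k$, and if so compute $d_m$, in space $O(k)$ and time $2^{o(k)}$, using queries for $q_n$ with $n\le k+o(k)$.*

*Proof.* Write $\lambda=\log(r/\xi)$. We arrange that
$$|\lambda-\lambda_i-\nu_{i+1}|\le2^{-n_i}\qquad(i\ge2),\tag{6}$$
which gives $\Lambda_0+\Lambda_1=\lambda$. Set the digits of level $2$ to zero, and choose $\xi$ so that (6) holds for $i=2$.

Let $i\ge3$ and $a=a_{i-2}$, and suppose the lower levels are fixed. The residual $R=\lambda-\nu_i-\nu_{i+1}$ is then determined. By (6) at level $i-1$ and Lemma III.3, it satisfies $|R|\le2^{1-n_{i-1}}$. Call a gap *active* if
$$n_{i-1}-20a\le k(m)\le n_i+4a.$$
By (4) and Lemma III.2(b), the active gaps form a nonempty interval. The first has $|e_m|\ge|R|$ and the last has $|e_m|\le2^{-n_i}$.

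Give inactive gaps the digit zero. For each active gap, in increasing order, choose an integer $d_m$ within $1$ of $R/e_m$, and replace $R$ by $R-d_me_m$. After this step $|R|\le|e_m|$, so all digits have absolute value at most $2^{4a}+1<M_i/2$. At the end, (6) holds.

To make the choice of $d_m$ definite, compute $R/e_m$ within $1/2$ by a fixed algorithm, with working precision depending only on $(i,m)$, and round. For $k=k(m)$, it suffices to know $\lambda$, $\nu_i$, $\nu_{i+1}$ and the $e_{m'}$, $m'\le m$, within $2^{-k-O(a)}$. Here $a=O(k^{1/3})$.

The number $\lambda$ requires one query, with $n=k+O(a)$. The other numbers are obtained from frames of levels $i$ and $i+1$. By (3), there are $2^{O(a)}$ such frames, each of length $2^{O(a)}$. Any of their letters can be computed in time $k^{O(1)}$ from the digits of levels below $i$. Floating-point multiplication with $O(k)$ bits therefore gives the required accuracy in time $2^{O(a)}k^{O(1)}$.

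We compute all earlier active digits in order and store them. Those of level $j<i$ occupy $O(n_j)$ bits, and those of level $i$ up to $m$ occupy $O(k)$ bits. Since $k\ge n_{i-1}-20a$, the total space is $O(k)$ and every query has $n\le k+O(a)$.

Finally, computing $k(m)$ and deciding whether $m$ is active require only the word $X_{i-2}$ and exact arithmetic on $O(ma)$ bits. This word uses queries with $n=O(n_{i-2})=o(k)$. ∎

### D. The rules

Let $\Sigma=\{0,1\}^6$. A letter consists of two *payment bits*, numbered $0$ and $1$, one *flag*, and three *clock bits*. If the payment bits of $\sigma$ are $b_0,b_1$, set
$$P_\sigma=\xi\,H_{b_0}\otimes H_{b_1}.$$

For a positive integer $s=2^j(2u+1)$, of *valuation* $j$, the clock symbol $\chi(s)$ consists of the parity of $j$, the indicator of $2^j\mid u$, and binary digit number $(u\bmod2^j)$ of $\lfloor u/2^j\rfloor$. On integers of valuation at most $j$, it depends only on $s$ modulo $Q_j=2^{2j+1+2^j}$.

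Let $k\ge4$, and let $j$ be maximal with $4^j\le k$. A residue $s$ modulo $Q_j$ *fits* at position $t$ and depth $k$ if the clock bits of $\omega_{t+l}$ equal $\chi(s+l)$ whenever $|l|\le k$ and $2^{j+1}\nmid s+l$.

**Lemma III.5.** *A fitting residue is unique modulo $Q_{j-1}$, and $Q_{j-1}\ge2^{\sqrt k/4}$. Call this class the* local time. *It increases by one from $t$ to $t+1$ when both are defined, and it reduces to the local time at any smaller depth.*

*Proof.* Suppose that $s$ and $s'$ both match the same $2k$ consecutive letters. If $s-s'$ had valuation $l<j$, some position would have valuation $l+1$ according to $s$ and $l$ according to $s'$, contradicting the first clock bit. Hence $s\equiv s'\pmod{2^j}$, and the positions of valuation $j-1$ coincide.

At these positions, the second clock bit gives $s\equiv s'\pmod{2^{2j-1}}$. The letters cover a full aligned interval of length $2^{2j-1}$, on which the third clock bit spells the next $2^{j-1}$ binary digits of the time. Thus $s\equiv s'\pmod{Q_{j-1}}$. The assertions follow, since consecutive windows share $2k$ letters and a fitting residue also fits at smaller depths. ∎

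Put $\tau_i=n_i/8$ for $i\ge1$, and $\tau_0=\tau_1$. By (3),
$$a_{i+1}^6\le2^{\sqrt{\tau_i}/4}.\tag{7}$$
So the local time at depth $\tau_i$ is known modulo $a_{i+1}^6$, and in particular modulo $a_{i+1}$ and modulo $F_{i+2}L_{i+2}$.

Divide time into *block intervals* $(ua_i,(u+1)a_i]$ and *frame intervals* $(uL_i,(u+1)L_i]$. The latter are the slots of the former. For $i\ge2$, let $\beta_i(t)$ be the flag at the unique position of valuation $i$ in the interval $(u2^{i+1},(u+1)2^{i+1}]$ containing $t$. It announces the bit of the current slot of level $i$. For $i=0,1$, let $\beta_i(t)$ be payment bit $i$ at position $t$.

The word $\omega_{t-k}\cdots\omega_{t+k}$ is forbidden in each of the following cases. In the last three, a residue fits, and intervals and valuations refer to the local time.

1. We have $k\ge4$ and no residue fits.
2. For some $i\ge2$ with $k=\tau_{i-2}$, the positions $t$ and $t+1$ lie in the same frame interval of level $i$, and $\beta_i(t)\ne\beta_i(t+1)$.
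3. For some $i\ge0$ with $k=\tau_i$, either $i\le1$ or $t$ ends a block interval of level $i$, and $\beta_i(t)$ differs from the required type of this block. The required type is $0$ for $X_i$ and $1$ for $Y_i$. It is read from the frame of level $i+2$ specified by the enclosing slot and the bit $\beta_{i+2}(t)$.
4. For some $i\ge2$, the position $t$ lies in a slot of level $i$, other than the last of its block, whose gap satisfies $k(m)=k$, and $\beta_i(t)$ is not the prescribed bit.

By (7), each condition depends only on the indicated word. The first three can be checked in space $O(k)$ and time $2^{O(\sqrt k)}$. By Lemma III.4, the fourth can be checked in alternating space $O(k)$ and time $2^{ck+o(k)}$. The system is therefore $c'$-checkable.

To obtain a legal infinite word, use the true clock $\chi(t)$, and give each slot that is not last in its block its prescribed bit. Define the bits of last slots, and the payment bits, by the requirement in rule 3. This recursion terminates, because a given time lies in the first slot of level $i$ for all large $i$. Let the flags announce these bits.

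### E. Proof of Theorem III.1

It remains to prove the estimate. Fix a word $\omega$ of length $T$. Call a position $t$ *$k$-clean* if $k<t\le T-k$ and no forbidden factor of depth at most $k$ is centered at $t$. Let $K_t$ be the least $k$ for which $t$ is not $k$-clean. A forbidden factor of depth $k$ centered at $t$ gives $D_{t+k}\le k$. Hence
$$\sum_t2^{-K_t}\le2+2\Delta(\omega).\tag{8}$$

Fix a parity $\pi$, and let $U$ be the word formed by payment bit $\pi$. For $i\ge2$ of this parity, a *frame unit* is a frame interval of level $i$ consisting of $\tau_{i-2}$-clean positions. A *block unit* is a block interval of level $i$ consisting of $\tau_{i-1}$-clean positions. Both are defined using local time.

By Lemma III.5, a block unit is tiled by frame units of the same level. A frame unit of level $i\ge4$ is tiled by block units of level $i-2$. Two units that meet are nested. Thus the maximal units and the remaining single positions partition $[1,T]$.

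*Correcting the bits.* By rule 2, each frame unit has a well-defined bit. In increasing order of level, modify $U$ so that, in every block unit, all slots except the last have their prescribed bits. By induction using rule 3, each frame unit spells a frame when its level is reached, and each block unit spells $X_i$ or $Y_i$ afterwards.

Each modification thus exchanges $W_m$ and $W_*$, and changes $\log\|U\|$ by at most $64\cdot2^{-k(m)}$. By rules 1 and 4, the first position $t$ of the modified slot satisfies $K_t\le k(m)$. Different levels of the same parity have disjoint ranges of $k(m)$. The total change is therefore at most $128\sum_t2^{-K_t}$.

*Adding the maximal units.* The word $Z_i$ is a suffix of $Z_{i+2}$. By (1), the images of the positive cone under these words shrink to a direction $x_*$. A corrected unit of level $i$ sends every positive vector, including its own Perron vector, to within $16\cdot4^{-n_i}$ of $x_*$.

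Consequently, replacing the contribution $S_V(x)$ of each maximal unit $V$ by $w(V)$ costs $O(4^{-n_i})$ per unit of level $i$, plus $O(1)$ per remaining position and $O(1)$ at the start. Here the error in the incoming vector is charged to the preceding piece. By Lemma III.3, the total error relative to $T\Lambda_\pi$ is then at most $C\,2^{-2\tau_j}$ per maximal unit, where $j=i$ for a block and $j=i-1$ for a frame. After increasing $C$, the same bound holds for each remaining position, with $j=1$.

Within distance $a_{j+1}^6$ of each such piece, there is a position $t$ that is not $\tau_j$-clean. Otherwise Lemma III.5 would extend the piece to a larger unit. Charge its error to $t$. By (7), the total charge received by $t$ is at most
$$C\sum_{j\ge1:\ \tau_j\ge K_t}2^{\sqrt{\tau_j}}\,2^{-2\tau_j}\le C\,2^{-K_t}.$$
Together with (8), this gives
$$\big|\log\|U\|-T\Lambda_\pi\big|\le C(1+\Delta(\omega)).$$
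The norm is multiplicative under tensor products, and $\log\xi+\Lambda_0+\Lambda_1=\log r$. Adding the two parities proves the theorem. ∎

## IV. Enforcing the rules with positive matrices

**Theorem IV.1.** *Consider a $c$-checkable system of rules, with $0<c<1$. There are finite action sets $I,J$, a map $I\to\Sigma$, and positive rational matrices $G_{ij}$ with the following properties. At turn $t$, Min chooses $i_t\in I$, thereby writing a letter $\omega_t$, and then Max chooses $j_t\in J$. Put $g_T=\log\|G_{i_1j_1}\cdots G_{i_Tj_T}\|$.*

*(a) For every legal infinite word, Min has a strategy that writes this word and ensures $g_T\le C$ for all $T$.*

*(b) Max has a strategy ensuring $g_T\ge\Delta(\omega_1\cdots\omega_T)/C-C$ for all $T$.*

Throughout the proof, $\varepsilon=(1-c)/5$.

### A. Recording the past

Put a blank letter at all times $t\le0$. Encode the letters and the blank by distinct $b$-bit integers $\langle\sigma\rangle$ whose expansions begin with $10$. Fix an integer $e\ge3b/\varepsilon$. The *ideal record* at time $t$ is
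$$r_j(t)=\sum_{u\ge0}2^{-b(u+1)}\langle\omega_{t-j+1-ue}\rangle,\qquad1\le j\le e.$$
Its binary expansions contain no $b$ consecutive equal bits. So for every $n\ge0$, the fractional part of $2^nr_j(t)$ lies in $[2^{-b},1-2^{-b}]$. For integers $0\le z_j<2^\ell$, it follows that
$$|z_j-2^\ell r_j(t)|\le4\quad\Longrightarrow\quad\lfloor2^{-b-3}z_j\rfloor=\lfloor2^{\ell-b-3}r_j(t)\rfloor.\tag{9}$$

Let $\mathcal M$ be the following alternating machine. Given $z_1,\dots,z_e$, it drops the last $b+3$ bits of each and decodes the remaining complete codewords into a word, rejecting if this is impossible. It guesses $k$, and accepts if the last $2k+1$ decoded letters form a word of $\mathcal F_k$. Under the hypothesis of (9) for all $j$, the decoded word is a true suffix of the past.

We represent $\mathcal M$ by configurations $z\in\mathbb N^{d}$ and finitely many *instructions*. Each instruction is a finite system of affine inequalities with integer coefficients in $(z,\gamma,z')$. At $z$, Min chooses a bit $\gamma$, and Max chooses an instruction and a successor $z'$ satisfying it.

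To obtain this representation, use one coordinate for the control state and replace each tape by two stacks of bits. Pushing a bit $\beta$ is the relation $z_j'=2z_j+1+\beta$, popping is its inverse, and emptiness is $z_j=0$. The initial configuration is $(z_1,\dots,z_e,0,\dots,0)$, and the input is read by halving. Call a configuration *winning* if Max can force acceptance from it.

Each stack can be distributed cyclically over any fixed number of coordinates, which divides their lengths by that number. We may therefore choose $d$ and a constant $\ell_0\ge2b+3$ so that the following holds with $\ell(k)=\lceil\varepsilon k\rceil+\ell_0$.

> (∗) If $D_t=k$, then from the input $z_j=\lfloor2^{\ell(k)}r_j(t)\rfloor$, Max can force acceptance in $O(2^{ck})$ instructions, keeping all coordinates below $2^{\ell(k)}$.

Indeed, this input decodes at least $3k$ letters, and the computation uses $O(k)$ bits in total.

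### B. The linear dynamics

The state consists of a *mass* $\mu$, a record $R\in\mathbb R^e$, and registers
$$\bar R\in\mathbb R^e,\qquad u,\bar u,v,x_0\in\mathbb R,\qquad y,\bar y,x\in\mathbb R^d.$$
In each turn, Min writes a letter $\sigma$, Max moves, and Min responds. This fits the order of play in Theorem IV.1: an action of Min is a letter together with a function assigning a response to each move of Max. Primes denote the next state.

At every turn, the record is updated by
$$R_1'=2^{-b}(\langle\sigma\rangle\mu+R_e),\qquad R_j'=R_{j-1}\quad(2\le j\le e).$$

Max has two kinds of moves. He may *write* a vector $\beta\in\{0,1\}^d$. Then $\mu'=\mu$ and
$$\begin{gathered}u'=u/4,\qquad y'=y/2+\beta u/4,\qquad\bar u'=\bar u/4,\qquad\bar y'=\bar y/2+\beta\bar u/4,\\ x'=x/4,\qquad x_0'=x_0/4,\qquad v'=v/16,\qquad\bar R'=\bar R/2.\end{gathered}$$

Alternatively, he may *cut*. Min then responds with a bit $\gamma$ and a *test* $\varphi$, which is a linear form in the state. The zero test is always available. The other tests depend on the type of cut.

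- **Start.** There are no other tests.
- **Input.** The tests are $2u\pm(\bar R_j-y_j)$ for $j\le e$, and $-y_j$ for $j>e$.
- **Step**, with a named instruction. The tests are $\pm(v-\bar u)$ and, for each inequality $\psi(z,\gamma,z')+\psi_0\ge0$ of the instruction, with $\psi$ linear, the form $\psi(x,x_0,\bar y)+\psi_0\bar u$.
- **Claim.** The tests are as for a step, with inequalities stating that $z$ is accepting.

With a small rational parameter $\delta>0$, a cut acts by
$$\begin{gathered}\mu'=\mu+\delta\varphi+\delta^2v\,\mathbf 1_{\text{claim}},\qquad u'=\mu',\qquad v'=\mu,\qquad\bar R'=R',\\ y'=\bar y'=0,\qquad x'=y,\qquad x_0'=\gamma u,\qquad\bar u'=u\,\mathbf 1_{\text{input or step}}.\end{gathered}$$
All these updates are linear and rational. Initially $\mu=u=v=1$, both $R$ and $\bar R$ equal the ideal blank record, and the other registers vanish. We regard time $0$ as a start.

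**Lemma IV.2.** *For small $\delta$, there are positive rational matrices $G_{ij}$ such that $g_T=\log\mu_T+O(1)$ along every play. Moreover, $\eta_t=\mu_t/\mu_{t-1}-1$ satisfies $|\eta_t|\le1/2$.*

*Proof.* Consider the cone defined by
$$|u|,|v|,|y_j|\le2\mu,\qquad|\bar u|,|x_0|,|x_j|,|\bar y_j|\le3\mu,\qquad|R_j|\le(2+j/e)\mu,\qquad|\bar R_j|\le4\mu.$$
For $\delta=0$, every update preserves $\mu$ and sends the nonzero points of this cone into its interior. By compactness, the latter property persists for small $\delta$, with $|\eta_t|\le1/2$.

Let the rows of $\Gamma$ be the vertices of the box cut out by $\mu=1$, and let $N_{ij}$ be an update matrix acting on row vectors. Each row of $\Gamma N_{ij}$ is a rational interior point of the cone. It is therefore a combination of all rows of $\Gamma$ with positive rational coefficients. This gives $\Gamma N_{ij}=G_{ij}\Gamma$ with $G_{ij}$ positive.

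The initial state is likewise $p\Gamma$ with $p$ positive. Hence $\mu_T=\|pG_{i_1j_1}\cdots G_{i_Tj_T}\|$. ∎

A *phase* is the sequence of writes between two cuts. The mass is constant during a phase. A phase of length $\ell\ge0$ spells a configuration $z'\in\{0,\dots,2^\ell-1\}^d$ in binary, most significant bits first. Let $s$ be the time of the cut that opened it, and let $\mu^-$ be the mass before that cut, with $\mu^-=1$ if $s=0$. At the end of the phase,
$$u=4^{-\ell}\mu,\qquad y=uz',\qquad\bar R=u\,2^\ell R(s)/\mu,\qquad v=16^{-\ell}\mu^-.\tag{10}$$
If the opening cut was a start or a claim, then $\bar u=0$. Otherwise, let the previous phase have length $\ell^-$ and spell $z$, and let $\gamma$ be Min's bit at time $s$. Then
$$\bar u=4^{-\ell^--\ell}\mu^-,\qquad(x,x_0,\bar y)=\bar u\,(z,\gamma,z').\tag{11}$$
Thus the tests $\pm(v-\bar u)$ compare consecutive phase lengths, and the other tests of a step check the instruction.

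Changes of mass disturb the record. Put $E_t=\max_j|R_j(t)/\mu_t-r_j(t)|$. At each turn, the error vector is shifted cyclically, one coordinate is multiplied by $2^{-b}$, and a term $O(|\eta_t|)$ is added. Therefore
$$\sum_{t\le T}E_t\le C_0\sum_{t\le T}|\eta_t|,\qquad E_t\le E_{t-1}\ \text{ if }\eta_t=0,\tag{12}$$
where $C_0$ does not depend on $\delta$.

### C. The strategy of Min

Min writes the given legal word. At each cut, she chooses the test of smallest value. If the configuration just spelled is not winning, she chooses a bit for which it has no winning successor.

Write $\eta_t=f_t-p_t$, where $f_t=\delta^2(v/\mu)\mathbf 1_{\text{claim}}$ is Max's reward and $p_t=-\delta\varphi/\mu\ge0$ is his penalty. Call a cut ending a phase of length $\ell$ *faulty* if $p_t\ge\delta\,16^{-\ell}/2$. Since $2/3\le\mu^-/\mu\le2$, formulas (10) and (11) have two consequences.

- A step or claim that is not faulty follows an input or a step, has $\ell^-=\ell$, and satisfies all its inequalities. If either of the first two conditions fails, then $|v-\bar u|\ge3v/4$. If both hold, a violated integer inequality gives a test of value at most $-v$.
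- An input that is not faulty spells an initial configuration $z'$ with $|z_j'-2^\ell R_j(s)/\mu|<3$ for all $j\le e$.

Consider a claim at time $t$ ending a phase of length $\ell$. Its reward is at most $2\delta^216^{-\ell}$. Starting with this claim, go back through the cuts until reaching a faulty cut or an input. All phases encountered have length $\ell$. The search never reaches an earlier claim, so different claims lead to different cuts.

If we reach a faulty cut, at time $t'$, then $f_t\le4\delta p_{t'}$.

Otherwise, the phases form a correct computation from an initial configuration to acceptance. By Min's choice of bits, the initial configuration is winning. Since her word is legal, the decoded word cannot be a true suffix of the past. By (9), we must have $E_s>2^{-\ell}$, where $s$ is the time of the cut that opened the input phase. Hence $f_t\le2\delta^2E_s$.

Summing and using (12), we obtain
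$$\sum_{t\le T}f_t\le4\delta\sum_{t\le T}p_t+2C_0\delta^2\sum_{t\le T}(f_t+p_t).$$
Fix $\delta$ so small that this implies $\sum f_t\le\sum p_t$. Then $\log\mu_T\le\sum_{t\le T}\eta_t\le0$, which proves Theorem IV.1(a).

### D. The strategy of Max

Call a turn $t$ with $D_t<\infty$ *readable* if $E_{t-1}\le2^{-\ell(D_t)}$. Max is either idle, writing zeros, or engaged in an *attempt* of some depth. At a readable turn $t$, if he is idle or $D_t$ is smaller than the current depth, he abandons what he is doing and begins an attempt of depth $k=D_t$.

In this attempt, he plays start at time $t$, spells the input in (∗), and plays input. He then follows his winning strategy for $\mathcal M$, with one phase and one step per instruction. After acceptance, he writes one more phase, plays claim, and becomes idle. All phases have length $\ell(k)$, so the attempt lasts at most $Ck2^{ck}$ turns.

By (10)–(12), every test available to Min is nonnegative. Hence $\eta_t\ge0$ at all times. A completed attempt of depth $k$ ends with
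$$\eta_t\ge\tfrac23\delta^216^{-\ell(k)}\ge2^{-4\varepsilon k}/C.\tag{13}$$

Between two claims, the depths of the attempts strictly decrease. Every readable turn $t$ belongs to an attempt of depth at most $D_t$. If the attempt finally completed has depth $k$, the readable turns since the previous claim therefore contribute at most
$$C\sum_{j\ge k}j\,2^{cj}\,2^{-j}\le C\,2^{-4\varepsilon k}$$
to the defect. By (13), this is at most a constant times the gain at that claim. The readable turns after the last claim contribute $O(1)$, by the same sum.

An unreadable turn with $D_t<\infty$ satisfies $2^{-D_t}\le C\,2^{-\ell(D_t)}\le CE_{t-1}$. Using (12), we conclude that
$$\Delta(\omega_1\cdots\omega_T)\le C+C\sum_{t\le T}\eta_t\le C+2C\log\mu_T.$$
With Lemma IV.2, this proves Theorem IV.1(b). ∎

## V. The realization theorem and its applications

**Theorem V.1.** *Let $r>0$ be $c$-computable for some $c<1$. Then there is a positive game with $\varrho(\mathcal A,\mathcal B)=r$. Conversely, the value of every positive game is $c$-computable for all $c>1$.*

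*Proof.* The converse is Proposition II.2. For the direct statement, apply Theorem III.1 to $r$, and Theorem IV.1 to the resulting rules. Let $\sigma(i)$ be the letter written by action $i$, and set
$$M_{ij}=P_{\sigma(i)}\otimes G_{ij}^{\otimes N}.$$
The logarithm of the norm of a product of these matrices is $\log\|P_{\omega_1}\cdots P_{\omega_T}\|+Ng_T$. By writing a legal word, Min keeps it below $T\log r+O(1)$. Max keeps it above
$$T\log r+(N/C-C)\,\Delta(\omega)-O(1),$$
where $C$ does not depend on $N$. For $N\ge C^2$, both players guarantee the growth rate $r$.

It remains to factor $M_{ij}$ into a move of each player. Let $n$ be its size and $p=|I|$. Let $B^0_j$ be the $np\times n$ matrix obtained by stacking the $M_{ij}$, $i\in I$. Let $H$ be the $np\times np$ identity matrix with a small positive rational added to every entry, chosen so that every $H^{-1}B^0_j$ is positive. The $i$-th block row $A^0_i$ of $H$ is positive and satisfies $A^0_iH^{-1}B^0_j=M_{ij}$.

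Let $V$ be a stack of $p$ identity matrices of size $n$, and put
$$A_i=VA^0_i,\qquad B_j=H^{-1}B^0_jV^{\mathsf T}/p.$$
These matrices are square, positive and rational. Since $V^{\mathsf T}V/p$ is the identity,
$$A_{i_1}B_{j_1}\cdots A_{i_T}B_{j_T}=V\,M_{i_1j_1}\cdots M_{i_Tj_T}\,V^{\mathsf T}/p.$$
If several actions give the same matrix, the opponent may interpret it as any one of them. So the game has value $r$. ∎

Deterministic time below refers to multitape Turing machines.

**Corollary V.2.** *Let $r>0$ be approximable within $2^{-n}$ by a deterministic machine in space $O(n)$, or in time $O(2^{cn})$ for some $c<1$. Then $r$ is the value of a positive game. This applies to $\pi$, $e$ and every positive algebraic number.*

*Proof.* We use two standard simulations [7]. A computation in space $O(n)$ is checked by guessing its midpoint and universally choosing one half. This takes alternating space $O(n)$ and time $O(n^2)$.

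A computation in time $T$ is checked backwards. An assertion about the state, a head position or a tape cell at time $t$ follows from boundedly many such assertions at time $t-1$. Guess these and universally verify one of them. This takes space $O(n+\log T)$ and time $T(n+\log T)^{O(1)}$. In both cases Theorem V.1 applies. ∎

An eventually periodic product of rational matrices has an algebraic growth rate. So in a positive game of value $\pi$, no pair of optimal strategies produces an eventually periodic play. The behavior observed in the example of [3] can thus fail even for finite sets of positive rational matrices.

**Corollary V.3.** *For every $c<1$, there is a positive game whose value cannot be approximated within $h$ in deterministic time $O(h^{-c})$.*

*Proof.* Fix $\max(c,0)<c'<1$, put $n_j=2^{j+3}$, and enumerate the machines so that each occurs infinitely often. Start with $r_0=1$. At stage $j$, run a universal simulation of machine $j$ on input $n_j$ for $\lceil2^{c'n_j}\rceil$ steps, taking $c'$ rational. Choose $r_j\in\{r_{j-1},\,r_{j-1}+2^{2-n_j}\}$ at distance at least $2^{1-n_j}$ from the output. If there is no output, keep $r_j=r_{j-1}$.

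Later stages add less than $2^{-n_j}$, so the limit $r$ is farther than $2^{-n_j}$ from this output. The overhead of simulating a fixed machine is logarithmic, so no machine approximates $r$ in time $O(2^{cn})$. The construction itself approximates $r$ in time $2^{c'n}n^{O(1)}$, and Corollary V.2 applies. ∎

**Theorem V.4.** *There is a fixed dimension in which, for positive games given as input:*

*(a) it is undecidable whether $\varrho(\mathcal A,\mathcal B)\le1$;*

*(b) approximating $\varrho(\mathcal A,\mathcal B)$ within $h$, with $h$ given in binary, is EXPTIME-hard and can be done in exponential time.*

*Proof.* Fix a machine recognizing a language $\mathcal L$. For an input word $\zeta$, let $r_\zeta$ be the rational number whose binary expansion consists of the codewords of $\zeta$ followed by blanks. In Section IV, take $e=1$ and replace the record update by $R_1'=r_\zeta\mu$, so that the ideal record is always $r_\zeta$. Let $\mathcal M$ decode up to the first blank, rejecting if it finds none, and run the given machine.

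Lemma IV.2 and (9)–(12) still hold, with $\delta$ independent of $\zeta$. The matrices have fixed size and number. They can be computed in polynomial time by linear programming, and factored as in Theorem V.1.

If $\zeta\notin\mathcal L$, a winning input cannot decode correctly, so the argument of Section IV-C gives $\varrho\le1$. If $\zeta\in\mathcal L$, Max repeats a successful attempt with a fixed, sufficiently large phase length $\ell$. The record is exact after each start, and all tests are nonnegative. Each attempt has bounded duration and multiplies the mass by at least $1+\tfrac23\delta^216^{-\ell}$. Hence $\varrho>1$. Taking the halting problem for $\mathcal L$ proves (a).

For (b), take an EXPTIME-complete language recognized in alternating linear space and time $2^{O(|\zeta|)}$; one exists by [7] and padding. Then $\ell=O(|\zeta|)$ suffices, and the two cases become $\varrho\le1$ and $\varrho\ge1+2^{-O(|\zeta|)}$. One machine can serve both languages, so the dimension can be the same in (a) and (b). For the upper bound, the algorithm of Proposition II.2 runs in alternating space polynomial in the input size, and hence in exponential time [7]. ∎

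## VI. Conclusion

Positivity makes the competitive spectral radius approximable, and it imposes almost no other restriction on the value. The boundary lies at alternating time $1/h$ with logarithmic space. We have not determined which numbers occur at the critical exponent itself.

The dimensions produced by the construction are very large, and we do not know the least dimension in which a transcendental value occurs. Corollary V.3 also does not show that the exponent of $1/h$ in deterministic algorithms must grow with the dimension. By Proposition II.2, any lower bound $h^{-1-\varepsilon}$ for a fixed game would separate deterministic from alternating time by a polynomial factor. Finally, Section IV uses both players in an essential way, so the corresponding question for the joint spectral radius needs another idea.
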